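# Second order sufficient conditions for state-constrained parabolic control problems without the Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed and boundary control of a semilinear parabolic equation is studied in any space dimension, under pointwise bounds on the controls and on the state. We prove sufficient conditions for strong local optimality which need neither a Tikhonov term nor a bounded adjoint state. The Hamiltonian may degenerate in the control on a compact set. Near this set, the control has to enter additively, the nonlinearity must have a Lipschitz second derivative, and the second state derivatives of the Hamiltonian and of the terminal cost must be uniformly positive. Elsewhere the control may enter nonlinearly, provided that the Hamiltonian grows quadratically with a weight given by a power of the adjoint state. Positivity of the second variation on the critical cone then implies quadratic growth. If the additive structure and the Lipschitz condition hold everywhere and the cost is affine in the control, coercivity with respect to the state on an extended cone suffices, without pointwise positivity.

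**Key words.** Semilinear parabolic equations, pointwise state constraints, bang-bang and singular controls, boundary control, sufficient optimality conditions

**AMS subject classifications.** 49K20, 35K58

## 1. Introduction

Raymond and Tröltzsch [16, Theorem 6.1] proved a second order sufficient condition for parabolic control problems with state constraints. They assume that the second derivative of the Lagrangian is coercive in the $L^2$-norm of the controls, and obtain quadratic growth in an $L^\infty$-neighbourhood of the reference control. They also need a strengthened constraint qualification and two $L^2$-continuity hypotheses, (A5) and (A6) in [16]. For state bounds on the whole cylinder and general controls of space and time, these hypotheses are verified only for distributed controls in dimension $N=1$. The obstacle is that the multiplier is a measure, so the adjoint state $\bar p$ may be unbounded.

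Casas, de los Reyes and Tröltzsch [6] reduced the set of test directions to the critical cone, still for $N=1$. Krumbiegel and Rehberg [13] and Casas, Mateos and Rösch [8] reached $N\le3$ with extended cones. Casas, Chrysafinos and Mateos [5] treated Neumann control of a special reaction-diffusion system for $N=2,3$, and they describe Neumann control of general semilinear equations as open. All these results need a Tikhonov term.

Without that term, the natural quantity to control is the state. This approach is due to Casas [4] and was refined by Casas and Mateos [7], in both cases without state constraints. Casas and Tröltzsch [9] included state constraints for elliptic equations by showing that $\bar p$ is bounded. The parabolic case with pointwise state constraints and no Tikhonov term is stated as an open problem in [8, Introduction and Remark 2]. The control-affine theory of Aronna, Bonnans and Kröner [1] concerns controls depending only on time and state constraints integrated in space.

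We give two sufficient conditions for this case. Both hold for every $N$, cover distributed and boundary controls, and yield growth in a uniform neighbourhood of the *state*. Once a multiplier is given, no constraint qualification is used.

- Theorem 6.1 asks only for positivity on the critical cone. The Legendre condition is replaced by an alternative. Off a compact set $\mathcal D$, the Hamiltonian grows quadratically in the control with weight $(1+|\bar p|)^\kappa$. Near $\mathcal D$, the control enters additively, the nonlinearity is of class $C^{2,1}$, and the second state derivatives of the Hamiltonian and of the terminal cost are uniformly positive. Without control cost, $\mathcal D$ can be taken to be the switching and singular set. The choice $\mathcal D=\emptyset$ covers controls which enter nonlinearly.
- Theorem 6.2 applies to $C^{2,1}$ nonlinearities with additive controls and a cost affine in the control. It has no pointwise positivity assumption, and asks for coercivity in the norm of the state on an extended cone.

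Observations by singular measures are admitted in Theorem 6.1 under the sign assumption (A3) below. Within this class, the range of $\kappa$ is optimal up to its endpoint. We do not treat the abstract constraints $E(y)\in K$ or the purely time-dependent controls of [16], and we do not claim that our conditions are necessary.

The main step is a bound for the cubic remainder $\int|\bar p|\,|y-\bar y|^3$. We show that it is negligible against the sum of $\|y-\bar y\|_{L^2}^2$ and the nonnegative first order terms of the cost. The proof uses a fractional power of a majorant of $\bar p$ as a weight in an energy estimate. Testing with powers of supersolutions goes back to Moser [15]. The contradiction argument of section 6.1 follows the pattern of [6], and growth conditions on the Hamiltonian are used for strong minima in [2]. Our condition near $\mathcal D$ is a counterpart of the Legendre condition imposed after Goh's transformation, as in [1]. The cone and the splitting in section 6.2 are adapted from [7].

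Sections 2 and 3 contain the problem and the first order conditions. The weighted estimate is proved in section 4 and is applied to the expansion of the cost in section 5. Section 6 contains the sufficient conditions. Applications and a counterexample follow in section 7.

## 2. The optimal control problem

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded domain with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$, and fix a Borel set $\Sigma_o\subset\Sigma$, possibly empty. Problem **(P)** is to minimize

$$J=\int_{\overline Q}F(x,t,y)\,d\mu+\int_Qf(x,t,y,v)\,dxdt+\int_{\Sigma_o}g(x,t,y,u)\,dSdt$$

subject to

$$y_t+Ay+d(x,t,y,v)=0\ \text{ in }Q,\qquad \partial_{\nu_A}y+1_{\Sigma_o}b(x,t,y,u)=0\ \text{ on }\Sigma,\qquad y(0)=y_o,\tag{2.1}$$

$$v_a\le v\le v_b\ \text{ a.e. in }Q,\qquad u_a\le u\le u_b\ \text{ a.e. on }\Sigma_o,\tag{2.2}$$

$$y_a\le y\le y_b\ \text{ on }Q_o.\tag{2.3}$$

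The set $Q_o\subset\overline Q$ is compact, and $Q_o=\overline Q$ is allowed. The functions $y_a<y_b$ are continuous. The control bounds are bounded and measurable, and they coincide where no control acts. If $\Sigma_o=\emptyset$, the boundary condition may be replaced by $y=0$. We put $\mathcal V=H^1_0(\Omega)$ in that case and $\mathcal V=H^1(\Omega)$ otherwise.

The observation measure is $\mu=\mu_T+\mu_s$. Here $\mu_T=(1_{\Omega_o}dx)\otimes\delta_T$ for a Borel set $\Omega_o\subset\Omega$, and $\mu_s$ is a finite nonnegative measure on $\overline Q$. Either part may vanish.

To treat both controls at once, let $m$ be the sum of Lebesgue measure on $Q$ and surface measure on $\Sigma_o$, and write $dm=dm_t\,dt$. **On $\Sigma_o$, the letters $d,f,v,v_a,v_b$ will stand for $b,g,u,u_a,u_b$.** Thus $J(y,v)=\int F\,d\mu+\int f\,dm$.

**(A1)** The boundary $\Gamma$ is Lipschitz, and $Ay=-\operatorname{div}(\mathbf A\nabla y)$ with a bounded, measurable, uniformly elliptic matrix $\mathbf A(x)$.

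**(A2)** The functions $d,f,F$ are Borel in $(x,t)$ and of class $C^2$ in the remaining variables. For bounded $(y,v)$, their first and second derivatives are bounded and uniformly continuous in $(y,v)$, uniformly in $(x,t)$. Moreover, $d(\cdot,0,0)\in L^2(m)$, $f(\cdot,0,0)\in L^1(m)$ and $F(\cdot,0)\in L^1(\mu)$.

Let $a(y,\phi)=\int_\Omega\mathbf A\nabla y\cdot\nabla\phi\,dx$ and $W(0,T)=L^2(0,T;\mathcal V)\cap H^1(0,T;\mathcal V')$. A pair $(y,v)$ is *feasible* if $y\in W(0,T)\cap C(\overline Q)$, $y(0)=y_o$, the bounds (2.2) and (2.3) hold, and

$$\langle y_t,\phi\rangle+a(y,\phi)+\int d(\cdot,y,v)\,\phi\,dm_t=0\qquad\text{for all }\phi\in\mathcal V\text{ and a.e. }t.$$

The set of controls satisfying (2.2) is $V_{ad}$. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the norms of $L^1(m+\mu)$ and $L^2(m+\mu)$, and $\|\cdot\|_\infty$ for the norm of $C(\overline Q)$. Open sets and neighbourhoods are relative to $\overline Q$, and $c$ is a generic positive constant.

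## 3. First order optimality conditions

Fix a feasible pair $(\bar y,\bar v)$. A bar indicates evaluation at this pair. For $\varphi\in L^\infty(m)$, let $z=G\varphi\in W(0,T)$ solve

$$\langle z_t,\phi\rangle+a(z,\phi)+\int\bar d_y\,z\phi\,dm_t=\int\varphi\phi\,dm_t\quad(\phi\in\mathcal V),\qquad z(0)=0.\tag{3.1}$$

We use three known facts from the linear theory.

**(G1)** $G$ preserves nonnegativity and maps into $C(\overline Q)$. For $r>N/2+1$ and $s>N+1$,
$$\|G\varphi\|_\infty\le c\,(\|\varphi\|_{L^r(Q)}+\|\varphi\|_{L^s(\Sigma_o)}).$$

For a finite measure $\sigma$ on $\overline Q$, the identity $\int G\varphi\,d\sigma=\int\varphi\,G^*\sigma\,dm$ therefore defines a function $G^*\sigma$. It is the solution of the adjoint equation with datum $\sigma$, together with its trace on $\Sigma_o$. By duality,

$$G^*\sigma\in L^r(Q)\ \text{ for }r<\tfrac{N+2}{N},\qquad G^*\sigma\in L^s(\Sigma_o)\ \text{ for }s<\tfrac{N+1}{N}.\tag{3.2}$$

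**(G2)** $G^*\sigma$ is bounded if $\sigma$ has a bounded density with respect to $m+\mu_T$.

**(G3)** $G^*\sigma$ is bounded on each compact set disjoint from $\operatorname{supp}\sigma$.

For (G1) and (G2), see [14, Chapter III], [3] and [12]. Property (G3) follows from the Gaussian upper bound for the Green function [10]; Robin coefficients of arbitrary sign are covered by [11]. For smooth data, compare [16, sections 4 and 7.1].

The active sets $\mathcal A_+=\{\bar y=y_b\}\cap Q_o$ and $\mathcal A_-=\{\bar y=y_a\}\cap Q_o$ are compact and disjoint. We assume that a multiplier and an adjoint state are given:

$$\bar\lambda=\lambda_+-\lambda_-,\quad \lambda_\pm\ge0,\quad\operatorname{supp}\lambda_\pm\subset\mathcal A_\pm,\qquad \bar p=G^*(\bar f_y\,m+\bar F_y\,\mu+\bar\lambda).\tag{3.3}$$

Define the Hamiltonian $H=f-\bar p\,d$ and the increments

$$\hat H(v)=H(\cdot,\bar y,v)-\bar H,\qquad\hat d(v)=d(\cdot,\bar y,v)-\bar d.$$

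We also assume the minimum condition

$$\hat H(v)\ge0\quad\text{for all }v\in[v_a,v_b],\quad m\text{-a.e.}\tag{3.4}$$

Conditions (3.3) and (3.4) are Pontryagin's principle in qualified form, see [3]. They imply $\bar H_v(v-\bar v)\ge0$ for $v\in V_{ad}$. Conversely, this inequality gives (3.4) when $H$ is convex in $v$.

The last general assumption is a restriction only if $\mu_s\ne0$.

**(A3)** The positive and negative parts of $\bar\sigma=\bar\lambda+\bar F_y\mu_s$ have disjoint supports, and $\bar F_{yy}$ is bounded below by a positive constant $\mu_s$-a.e.

It holds automatically for $\mu_s=0$. It also holds for quadratic tracking at finitely many points outside the active sets. Assumptions (A1)–(A3), (3.3) and (3.4) are in force from now on.

## 4. Weighted estimates for the state and the adjoint state

Our weight is

$$P=1+G^*|\bar\sigma|.$$

**Lemma 4.1.** *For all $v\in V_{ad}$ we have, $m$-a.e.,*

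$$c^{-1}P\le1+|\bar p|\le cP,\qquad P\,|\hat d(v)|\le c\,\big(\hat H(v)+|v-\bar v|\big).\tag{4.1}$$

*Proof.* Put $p_\pm=G^*\bar\sigma_\pm\ge0$. Cover $\overline Q$ by two compact sets, one disjoint from $\operatorname{supp}\bar\sigma_+$ and the other from $\operatorname{supp}\bar\sigma_-$. By (G3), $\min(p_+,p_-)$ is bounded. By (G2), so is $\bar p-(p_+-p_-)$. The first assertion follows from $p_++p_-=|p_+-p_-|+2\min(p_+,p_-)$.

For the second, use $\bar p\,\hat d(v)=f(\cdot,\bar y,v)-\bar f-\hat H(v)$, condition (3.4), and the Lipschitz continuity of $f$ and $d$ in $v$. □

An *exponent* will mean a function which is constant on $Q$ and constant on $\Sigma_o$.

**Theorem 4.2.** *Let $q>1$ and $c_o\ge0$. Let $\beta\ge1$ be an exponent with $\beta<1+2/N$ on $Q$ and $\beta<1+1/N$ on $\Sigma_o$. Suppose that $\zeta=G\varphi$ and $|\varphi|\le\gamma+c_o|\zeta|$, where $\varphi,\gamma\in L^\infty(m)$ and $\gamma\ge0$. Then*

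$$\int P^\beta|\zeta|^q\,dm+\int|\zeta|^q\,d\mu_T\le c\int P|\zeta|^{q-1}\gamma\,dm.\tag{4.2}$$

*If $\mathcal K\subset\overline Q$ is compact, $\mathcal K'$ is a compact neighbourhood of $\mathcal K$, and $\varepsilon>0$, then*

$$\int_{\mathcal K}P^\beta|\zeta|^q\,dm\le\varepsilon\int_{\mathcal K'}P|\zeta|^{q-1}\gamma\,dm+c_\varepsilon\int|\zeta|^q\,dm.\tag{4.3}$$

*The constants do not depend on $\varphi$ or $\gamma$.*

*Proof.* *Step 1. Approximation.* Choose nonnegative $\sigma_j\in L^\infty(Q)$ such that $\sigma_j\,dxdt\to|\bar\sigma|$ weakly$^*$ as measures on $\overline Q$. The functions $G^*\sigma_j$ belong to $W(0,T)\cap L^\infty(Q)$. By (G1), they converge weakly to $G^*|\bar\sigma|$ in $L^r(m)$ for some $r>1$. After passing to convex combinations and a subsequence, $P_j=1+G^*\sigma_j$ tends to $P$ in $L^1(m)$ and $m$-a.e. We have $P_j\ge1$, and the adjoint equation gives

$$\langle\partial_tP_j,\phi\rangle\le a(\phi,P_j)+c\int P_j\phi\,dm_t\qquad(0\le\phi\in\mathcal V),\tag{4.4}$$

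with $c$ independent of $j$.

For $\eta>0$ let $\Phi(s)=(s^2+\eta^2)^{q/2}-\eta^q$. With $\ell(s)=(s^2+\eta^2)^{q/2-1}$ we have

$$\Phi'=qs\ell,\qquad\Phi''\ge q\min(1,q-1)\,\ell,\qquad\Phi\ge\min(1,q/2)\,s^2\ell.$$

Hence, uniformly in $\eta$,

$$(\Phi')^2\le c\,\Phi\,\Phi'',\qquad|s\,\Phi'(s)|\le c\,\Phi(s).\tag{4.5}$$

Fix $\theta\in(0,1)$ so close to $1$ that $\beta-\theta<2/N$ on $Q$ and $\beta-\theta<1/N$ on $\Sigma_o$. By (3.2),

$$P^{\beta-\theta}\in L^{(N+2)/2}(Q),\qquad P^{\beta-\theta}\in L^{N+1}(\Sigma_o).\tag{4.6}$$

Finally, fix an integer $n\ge1/(1-\theta)$ and a smooth function $\chi$ with $0\le\chi\le1$, and put $\omega=\chi^{2n}$.

*Step 2. Energy estimate.* Write $\Phi$ for $\Phi(\zeta)$, and set

$$\psi=(\omega P_j^\theta\Phi)^{1/2},\qquad\phi_1=\omega P_j^\theta\Phi',\qquad\phi_2=\theta\omega P_j^{\theta-1}\Phi.$$

Since $P_j$ and $\zeta$ are bounded and $\Phi(0)=\Phi'(0)=0$, these functions belong to $L^2(0,T;\mathcal V)$. The chain rule, justified by mollification in time, gives

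$$\frac d{dt}\int_\Omega\psi^2dx=\langle\zeta_t,\phi_1\rangle+\langle\partial_tP_j,\phi_2\rangle+\int_\Omega\omega_tP_j^\theta\Phi\,dx.$$

We insert (3.1) and (4.4). The principal part is $-a(\zeta,\phi_1)+a(\phi_2,P_j)$, where

$$a(\zeta,\phi_1)=\int_\Omega\Big(\omega P_j^\theta\Phi''\,\mathbf A\nabla\zeta\cdot\nabla\zeta+\omega\,\mathbf A\nabla\Phi\cdot\nabla P_j^\theta+P_j^\theta\,\mathbf A\nabla\Phi\cdot\nabla\omega\Big)dx,$$

$$a(\phi_2,P_j)=\int_\Omega\Big(-\theta(1-\theta)\,\omega P_j^{\theta-2}\Phi\,\mathbf A\nabla P_j\cdot\nabla P_j+\omega\,\mathbf A\nabla\Phi\cdot\nabla P_j^\theta+\Phi\,\mathbf A\nabla\omega\cdot\nabla P_j^\theta\Big)dx.$$

The middle terms cancel. The first terms contribute at most $-c^{-1}\int_\Omega X\,dx$, where

$$X=\omega P_j^\theta\Phi''|\nabla\zeta|^2+\omega P_j^{\theta-2}\Phi|\nabla P_j|^2.$$

Put $Y=\chi^{2n-2}P_j^\theta\Phi$. By (4.5), the integrands containing $\nabla\omega$ are bounded by $c|\nabla\chi|(XY)^{1/2}$, and $|\nabla\psi|^2\le cX+c|\nabla\chi|^2Y$. Again by (4.5), the terms of order zero are bounded by $c\psi^2+\omega P_j^\theta|\Phi'|\gamma$. Young's inequality yields

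$$\frac d{dt}\int_\Omega\psi^2dx+c^{-1}\int_\Omega|\nabla\psi|^2dx\le c\int\psi^2dm_t+\int\omega P_j^\theta|\Phi'|\gamma\,dm_t+c_\chi\int_\Omega Y\,dx,$$

where $c_\chi=0$ if $\chi\equiv1$.

The boundary part of $\int\psi^2dm_t$ is absorbed by means of $\int_\Gamma\psi^2\le\varepsilon'\int_\Omega|\nabla\psi|^2+c_{\varepsilon'}\int_\Omega\psi^2$. As $\psi(0)=0$, Gronwall's lemma bounds $\psi$ in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$. This space embeds into $L^{2(N+2)/N}(Q)$ and has traces in $L^{2(N+1)/N}(\Sigma)$, see [14, Chapter II, §3].

Now let $\eta\to0$ and then $j\to\infty$. On the left we use Fatou's lemma and, at $t=T$, the bound $P_j\ge1$. On the right we use $P_j^\theta\to P^\theta$ in $L^1(m)$. For $\Psi=\omega P^\theta|\zeta|^q$ we obtain

$$\|\Psi\|_{L^{(N+2)/N}(Q)}+\|\Psi\|_{L^{(N+1)/N}(\Sigma_o)}+\int\omega|\zeta|^qd\mu_T\le c\,I,\tag{4.7}$$

$$I=\int\omega P|\zeta|^{q-1}\gamma\,dm+c_\chi\int\chi^{2n-2}P^\theta|\zeta|^q\,dm.$$

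*Step 3. Conclusion.* For $\chi\equiv1$, (4.6), (4.7) and Hölder's inequality give (4.2).

For (4.3), take $\chi=1$ on $\mathcal K$ and $\chi=0$ on $\overline Q\setminus\mathcal K'$. Let $K\ge1$ and apply Hölder's inequality only on $\{P>K\}$. Since $\beta<3$,

$$\int\omega P^\beta|\zeta|^qdm\le K^3\int|\zeta|^qdm+\varepsilon_KI,$$

and $\varepsilon_K\to0$ as $K\to\infty$ by (4.6). The choice of $n$ gives $\chi^{2n-2}P^\theta\le(\omega P)^\theta\le\omega P^\beta+1$. The left side is finite by (3.2). For large $K$ it absorbs the resulting term on the right, and (4.3) follows. □

## 5. Expansion of the cost functional

Let $(y,v)$ be feasible, and suppose that $\zeta=y-\bar y$ satisfies $\|\zeta\|_\infty\le1$. Then

$$\zeta=G\varphi,\qquad\varphi=-\big(d(\cdot,y,v)-\bar d-\bar d_y\zeta\big),\qquad|\varphi|\le|\hat d(v)|+c|\zeta|.\tag{5.1}$$

We introduce

$$\Lambda=\int\hat H(v)\,dm+\int|\zeta|\,d|\bar\lambda|,\qquad\rho^2=\Lambda+\|\zeta\|_2^2,\qquad B[z]=\int\bar H_{yy}z^2dm+\int\bar F_{yy}z^2d\mu.$$

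The number $\Lambda\ge0$ collects the first order terms. Our aim is the following *strong quadratic growth*.

**(QG)** There are $\varepsilon_o,\delta_o>0$ such that every feasible pair with $\|y-\bar y\|_\infty\le\varepsilon_o$ satisfies
$$J(y,v)\ge J(\bar y,\bar v)+\delta_o\Big(\|y-\bar y\|_2^2+\int\hat H(v)\,dm+\int|y-\bar y|\,d|\bar\lambda|\Big).$$

We call the data *separated* on a set $\mathcal U$ if, for $(x,t)\in\mathcal U$,

$$d=d_0(x,t,y)+d_1(x,t)\,v,\qquad f=f_0(x,t,y)+f_1(x,t,v),$$

where $f_1$ is convex in $v$ (for instance zero), and $d_{yy}$ is Lipschitz in $y$ on bounded sets, uniformly in $(x,t)$.

In the next theorem, $o(\cdot)$ refers to $\|\zeta\|_\infty\to0$ and is uniform over all feasible pairs.

**Theorem 5.1.** *We have*

$$\int P|\zeta|^3dm=o(\rho^2),\qquad\int P\zeta^2dm=o(\Lambda+\|\zeta\|_1),\tag{5.2}$$

$$J(y,v)-J(\bar y,\bar v)=\Lambda+\tfrac12B[\zeta]+\int M\zeta\,(v-\bar v)\,dm+\int R\,dm+o(\rho^2),\tag{5.3}$$

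*where*

$$M=\int_0^1\!\!\int_0^1H_{yv}\big(\cdot,\bar y+s\zeta,\bar v+s'(v-\bar v)\big)\,ds\,ds',\qquad R=-\bar p\,\big(d(\cdot,y,\bar v)-\bar d-\bar d_y\zeta-\tfrac12\bar d_{yy}\zeta^2\big).$$

*If the data are separated on $\mathcal U$, then $M=0$ on $\mathcal U$ and $\int_{\mathcal U}|R|\,dm=o(\rho^2)$.*

*Proof.* Apply (4.3) with $\mathcal K=\mathcal K'=\overline Q$, $\beta=1$ and $\gamma=|\hat d(v)|$. The controls are bounded, so (4.1) gives $P\gamma\le c(\hat H(v)+1)$. Therefore

$$\int P|\zeta|^qdm\le c\,\varepsilon\Lambda+\big(c\,\varepsilon+c_\varepsilon\|\zeta\|_\infty\big)\int|\zeta|^{q-1}dm$$

for every $\varepsilon>0$. The choices $q=3$ and $q=2$ prove (5.2).

By (3.3) and (5.1),
$$\int\bar p\varphi\,dm=\int\bar f_y\zeta\,dm+\int\bar F_y\zeta\,d\mu+\int\zeta\,d\bar\lambda.$$
Feasibility gives $\int\zeta\,d\bar\lambda=-\int|\zeta|\,d|\bar\lambda|$. Hence

$$J(y,v)-J(\bar y,\bar v)=\int\big(H(\cdot,y,v)-\bar H-\bar H_y\zeta\big)dm+\int\big(F(\cdot,y)-\bar F-\bar F_y\zeta\big)d\mu+\int|\zeta|\,d|\bar\lambda|.\tag{5.4}$$

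The first integrand equals
$$\hat H(v)+M\zeta(v-\bar v)+\big(H(\cdot,y,\bar v)-\bar H-\bar H_y\zeta\big).$$
By (A2), the second order Taylor remainders of $f(\cdot,y,\bar v)$ and $F(\cdot,y)$ contribute $o(\|\zeta\|_2^2)$. This proves (5.3). Where the data are separated, $H_{yv}=0$ and $|R|\le cP|\zeta|^3$, so (5.2) gives the last assertion. □

**Lemma 5.2.** *If (QG) fails, there are feasible pairs $(y_k,v_k)$ such that*

$$\zeta_k\ne0,\qquad\|\zeta_k\|_\infty\to0,\qquad\rho_k\to0,\qquad J(y_k,v_k)-J(\bar y,\bar v)<\rho_k^2/k.\tag{5.5}$$

*Proof.* Take a pair violating (QG) with $\varepsilon_o=\delta_o=1/k$. If $\zeta_k=0$, then (5.4) gives $J(y_k,v_k)-J(\bar y,\bar v)=\rho_k^2$, which is impossible. Since $\hat H(v_k)\le cP$, the sequence $\rho_k$ is bounded. All terms following $\Lambda_k$ in (5.3) tend to zero, because $P\in L^1(m)$. Hence $\Lambda_k\to0$, and so $\rho_k\to0$. □

## 6. Second order conditions

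For $h,e\in L^\infty(m)$ put $z_{h,e}=G(e-\bar d_vh)$ and $z_h=z_{h,0}$. Thus $z_h$ is the linearized state, and $e$ is a residual in the linearized equation. Let $\mathcal T$ be the convex cone of all $(h,e)$ such that

$$h\in\bigcup_{s\ge0}s\,(V_{ad}-\bar v),\qquad z_{h,e}\le0\ \text{ on }\mathcal A_+,\qquad z_{h,e}\ge0\ \text{ on }\mathcal A_-.$$

On $\mathcal T$ we consider the convex functional

$$\Theta(h,e)=\int\bar H_vh\,dm+\int|z_{h,e}|\,d|\bar\lambda|+\int P|e|\,dm.$$

All three integrands are nonnegative. Hence $\Theta(h,e)=0$ means that $e=0$ and that $h$ is a critical direction in the usual sense.

### 6.1. Positivity on the critical cone

Fix an exponent $\kappa$ with

$$0\le\kappa\le1,\qquad\kappa>1-\tfrac2N\ \text{ on }Q,\qquad\kappa>1-\tfrac1N\ \text{ on }\Sigma_o.\tag{6.1}$$

The Legendre condition is replaced by the following assumption.

**(L)** There are a compact set $\mathcal D\subset\overline Q$ and an open set $\mathcal U\supset\mathcal D$, both possibly empty, with these properties.

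**(i)** For each compact $\mathcal K\subset\mathcal O:=\overline Q\setminus\mathcal D$ there is $\alpha_{\mathcal K}>0$ such that, $m$-a.e. on $\mathcal K$,
$$\hat H(v)\ge\alpha_{\mathcal K}(1+|\bar p|)^\kappa|v-\bar v|^2\qquad\text{for all }v\in[v_a,v_b].$$

**(ii)** The data are separated on $\mathcal U$. For some $\alpha>0$, we have $\bar H_{yy}\ge\alpha$ $m$-a.e. on $\mathcal U$ and $\bar F_{yy}\ge\alpha$ $\mu_T$-a.e. on $\mathcal U$.

In view of (A3), we may assume that $\bar F_{yy}\ge\alpha$ also holds $\mu_s$-a.e. In this subsection $\mathcal K$ denotes an arbitrary compact subset of $\mathcal O$. One such set is $\mathcal K_o=\overline Q\setminus\mathcal U$.

The *critical cone* $\mathcal C$ consists of all pairs of a function $z\in L^2(m+\mu)$ and a function $h$ on $\mathcal O$ with two properties. First, $P^{1-\kappa/2}z$ and $P^{\kappa/2}h$ belong to $L^2(\mathcal K,m)$ for every $\mathcal K$. Second, there are $(h_k,e_k)\in\mathcal T$ with

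$$\|z_{h_k,e_k}-z\|_2\to0,\qquad h_k\to h\ \text{ in every }L^2(\mathcal K,m),\qquad\Theta(h_k,e_k)+\|e_k\|_{L^2(m)}\to0.\tag{6.2}$$

This cone contains no threshold parameter. We define it by a closure because $z$ need not be continuous, and because on $\mathcal D$ the control variation need not be a function.

In $\mathcal O$, a pair $(z,h)\in\mathcal C$ solves the linearized equation. Moreover, $h\ge0$ where $\bar v=v_a$, $h\le0$ where $\bar v=v_b$, and $\bar H_vh=0$ by Fatou's lemma. If $N=1$ and $\Sigma_o=\mathcal D=\emptyset$, the states in (6.2) converge uniformly, so $\mathcal C$ is contained in the usual critical cone of [6].

The second variation is

$$\mathcal L''[z,h]=B[z]+\int_{\mathcal O}\big(2\bar H_{yv}zh+\bar H_{vv}h^2\big)dm.$$

On $\mathcal C$ it is well defined, with values in $(-\infty,+\infty]$. Indeed, $\bar H_{yy}z^2$ and $\bar H_{yv}zh$ are integrable on $\mathcal K_o$, while on $\mathcal U$ the first is nonnegative and the second vanishes. Where $h\ne0$ we have $v_a<v_b$ and $\bar H_v=0$, so $\bar H_{vv}\ge0$ by (3.4).

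**Theorem 6.1.** *Let $N\ge1$, and let the feasible pair $(\bar y,\bar v)$ satisfy (3.3) and (3.4). Assume (A1)–(A3), condition (L) with an exponent satisfying (6.1), and*

$$\mathcal L''[z,h]>0\qquad\text{for all }(z,h)\in\mathcal C\setminus\{0\}.\tag{6.3}$$

*Then (QG) holds.*

By (L)(i), the growth term in (QG) also controls $\int_{\mathcal K}|v-\bar v|^2dm$ for every $\mathcal K$. If $\mathcal D=\emptyset$, it controls the full $L^2$-norm of both controls.

*Proof.* Suppose that (QG) fails, and take the sequence of Lemma 5.2. Put $z_k=\zeta_k/\rho_k$ and $w_k=(v_k-\bar v)/\rho_k$. Then

$$\Lambda_k/\rho_k^2+\|z_k\|_2^2=1,\qquad\int_{\mathcal K}P^\kappa w_k^2\,dm\le c_{\mathcal K}.\tag{6.4}$$

Along a diagonal subsequence, $z_k\rightharpoonup z$ in $L^2(m+\mu)$ and $P^{\kappa/2}w_k\rightharpoonup P^{\kappa/2}h$ in every $L^2(\mathcal K,m)$.

*Step 1. Strong convergence off $\mathcal D$.* Let $\chi$ be smooth and vanish near $\mathcal D$. For $\xi=G\phi$, testing (3.1) with $\chi^2\xi$ gives

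$$\|(\chi\xi)(T)\|_{L^2(\Omega)}^2+\|\nabla(\chi\xi)\|^2_{L^2(Q)}\le c\int_{\operatorname{supp}\chi}\big(|\phi||\xi|+\xi^2\big)dm.\tag{6.5}$$

We have $z_k=G(\varphi_k/\rho_k)$, and $|\varphi_k|/\rho_k\le c(|z_k|+|w_k|)$ is bounded in every $L^2(\mathcal K,m)$. By (6.5) and the equation, $\chi z_k$ is bounded in $W(0,T)$ for each such $\chi$. This space embeds compactly into $L^2(m)$, so $z_k\to z$ in $L^2(\mathcal K,m)$. Applying (6.5) to $z_k-z_j$ gives convergence in $L^2(\mathcal K,\mu_T)$ as well.

By (6.1), Theorem 4.2 admits an exponent $\beta>2-\kappa$. Take a compact neighbourhood $\mathcal K'\subset\mathcal O$ of $\mathcal K$. From (4.3) with $q=2$, (4.1) and (6.4) we get

$$\int_{\mathcal K}P^\beta\zeta_k^2\,dm\le c\int_{\mathcal K'}|\zeta_k|\big(\hat H(v_k)+|v_k-\bar v|\big)dm+c\rho_k^2\le c\rho_k^2.$$

Hence the integrals of $P^{2-\kappa}z_k^2$ over $\mathcal K\cap\{P>n\}$ tend to zero as $n\to\infty$, uniformly in $k$. We conclude that

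$$P^{1-\kappa/2}z_k\to P^{1-\kappa/2}z\ \text{ in }L^2(\mathcal K,m),\qquad z_k\to z\ \text{ in }L^2(\mathcal K,\mu_T).\tag{6.6}$$

*Step 2. The pair $(z,h)$ is critical.* Let $E_k=\mathcal K_o\cap\{P>\rho_k^{-1/2}\}$, so that $m(E_k)\to0$. Define

$$h_k=(1-1_{E_k})\,w_k,\qquad e_k=\varphi_k/\rho_k+\bar d_vh_k.$$

Then $\bar v+\rho_kh_k\in V_{ad}$ and $z_{h_k,e_k}=z_k$. Since $y_k$ satisfies (2.3), we have $(h_k,e_k)\in\mathcal T$. Also $h_k\rightharpoonup h$ in every $L^2(\mathcal K,m)$.

We show that $\int P|e_k|\,dm\to0$ by considering three sets.

- On $\mathcal U$, separation gives $|e_k|\le c\zeta_k^2/\rho_k$. By (5.2), the integral is $o(\Lambda_k+\|\zeta_k\|_1)/\rho_k=o(1)$.
- On $\mathcal K_o\setminus E_k$, Taylor's formula gives $|e_k|\le c\rho_k(z_k^2+w_k^2)$. The integral is at most $c\rho_k^{1/2}$.
- On $E_k$, (5.1) and (4.1) give $P|e_k|\le c(\hat H(v_k)/\rho_k+|w_k|+P|z_k|)$. By (6.4) and (6.6), the integral is at most $c\rho_k+c\,(\int_{E_k}P\,dm)^{1/2}$, which tends to zero.

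Next, convexity in $v$ on $\mathcal U$ and Taylor's formula on $\mathcal K_o\setminus E_k$ yield

$$0\le\bar H_vh_k\le\hat H(v_k)/\rho_k+c\rho_k^{1/2}\,1_{\mathcal K_o}w_k^2.$$

Together with $\int|z_k|\,d|\bar\lambda|\le\rho_k$, this proves $\Theta(h_k,e_k)\to0$.

Finally, $|e_k|\le c(|z_k|+1_{\mathcal K_o}|w_k|)$ is bounded in $L^2(m)$. Since $e_k\to0$ in $L^1(m)$, it tends weakly to zero in $L^2(m)$. As $\mathcal T$ and $\Theta$ are convex, Mazur's lemma and a diagonal argument produce a sequence satisfying (6.2). Thus $(z,h)\in\mathcal C$.

*Step 3. Passage to the limit.* By (A2), $|R_k|\le o(1)P\zeta_k^2$, so (6.6) gives $\int_{\mathcal K_o}|R_k|\,dm=o(\rho_k^2)$. Theorem 5.1 gives the same bound on $\mathcal U$.

The mixed term vanishes on $\mathcal U$. On $\mathcal K_o$ we write

$$M_kz_kw_k=\frac{M_k}{P}\,\big(P^{1-\kappa/2}z_k\big)\big(P^{\kappa/2}w_k\big).$$

The first factor is bounded and tends to $\bar H_{yv}/P$ in measure, because $v_k\to\bar v$ in $L^2(\mathcal K_o,m)$. The second converges strongly in $L^2$, and the third weakly. So the integral converges to $\int_{\mathcal K_o}\bar H_{yv}zh\,dm$.

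Split $B=B_0+B_1$, where
$$B_0[z]=\int_{\mathcal K_o}\bar H_{yy}z^2dm+\int_{\mathcal K_o}\bar F_{yy}z^2d\mu_T.$$
By (6.6), $B_0[z_k]\to B_0[z]$. Dividing (5.3) by $\rho_k^2$ and using (5.5), we obtain

$$\limsup_{k\to\infty}\Big(\frac{\Lambda_k}{\rho_k^2}+\frac12B_1[z_k]\Big)\le-\frac12B_0[z]-\int_{\mathcal K_o}\bar H_{yv}zh\,dm.\tag{6.7}$$

The form $B_1$ has nonnegative coefficients, so $\liminf B_1[z_k]\ge B_1[z]$. We claim that

$$\liminf_{k\to\infty}\frac{\Lambda_k}{\rho_k^2}\ge\frac12\int_{\mathcal O}\bar H_{vv}h^2dm.\tag{6.8}$$

Fix $\mathcal K$ and $n$, and put
$$Z=\mathcal K\cap\{P\le n,\ \bar H_v=0,\ v_a<v_b\},\qquad Z_k=Z\cap\{|v_k-\bar v|\le\rho_k^{1/2}\}.$$
By (6.4), $m(Z\setminus Z_k)\le c\rho_k$. Hence $1_{Z_k}w_k\rightharpoonup1_Zh$ in $L^2(m)$. On $Z$ the function $\bar H_{vv}$ is bounded and nonnegative, and uniformly on $Z_k$,
$$\hat H(v_k)\ge\tfrac12\big(\bar H_{vv}-o(1)\big)(v_k-\bar v)^2.$$
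Since $\hat H(v_k)\ge0$ elsewhere, weak lower semicontinuity gives (6.8) with $Z$ in place of $\mathcal O$. Now let $n\to\infty$ and let $\mathcal K$ exhaust $\mathcal O$. As $h=0$ where $\bar H_v\ne0$ or $v_a=v_b$, monotone convergence proves (6.8).

*Step 4. The contradiction.* By (6.7) and (6.8), $\mathcal L''[z,h]\le0$. Hence $(z,h)=0$ by (6.3), and the right side of (6.7) vanishes. On the other hand, (L)(ii), (A3) and (6.6) give

$$B_1[z_k]\ge\alpha\Big(\|z_k\|_2^2-\int_{\mathcal K_o}z_k^2\,d(m+\mu_T)\Big)=\alpha\|z_k\|_2^2-o(1).$$

By (6.4), the left side of (6.7) is at least $\min(1,\alpha/2)>0$. This is a contradiction. □

### 6.2. Coercivity with respect to the state

Condition (L)(ii) can fail when $\bar p$ is unbounded near a switching point and $\bar d_{yy}$ has the unfavourable sign there. The next result does not use (L).

For $\tau>0$ let $I_\tau=\{|\bar H_v|\ge\tau\}$ be the strongly active set, as in [16]. Define

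$$\mathcal C_\tau=\big\{h:\ h=0\text{ on }I_\tau,\text{ and there is }e\text{ with }(h,e)\in\mathcal T\text{ and }\Theta(h,e)\le\tau\|z_h\|_1\big\}.$$

For $\mu_s=0$, (G1) and (G2) give $\int|Ge|\,d(m+|\bar\lambda|)\le c\int P|e|\,dm$. Every $h\in\mathcal C_\tau$ then satisfies the explicit inequality

$$\int\bar H_vh\,dm+\int|z_h|\,d|\bar\lambda|+\int_{\mathcal A_+}z_h^+\,dm+\int_{\mathcal A_-}z_h^-\,dm\le c\,\tau\|z_h\|_1.$$

Without state constraints, the conditions defining $\mathcal C_\tau$ reduce to those of the cone in [7], imposed on bounded feasible directions.

**Theorem 6.2.** *Let $N\ge1$ and $\mu_s=0$. Assume (A1) and (A2), and let the feasible pair $(\bar y,\bar v)$ satisfy (3.3) and (3.4). Suppose that the data are separated on $\overline Q$ and that $f$ is affine in $v$. If there are $\tau,\delta>0$ such that*

$$B[z_h]\ge\delta\|z_h\|_2^2\qquad\text{for all }h\in\mathcal C_\tau,\tag{6.9}$$

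*then (QG) holds.*

*Proof.* Otherwise, take the sequence of Lemma 5.2. By Theorem 5.1,

$$\Lambda_k+\tfrac12B[\zeta_k]\le o(\rho_k^2).\tag{6.10}$$

Put
$$h_k=(1-1_{I_\tau})(v_k-\bar v),\qquad e_k=\varphi_k+\bar d_vh_k,\qquad\xi_k=Ge_k.$$
Then $\zeta_k=z_{h_k,e_k}=z_{h_k}+\xi_k$, so $(h_k,e_k)\in\mathcal T$. Separation gives $|e_k|\le c\zeta_k^2+1_{I_\tau}|\hat d(v_k)|$. On $I_\tau$ we have $\tau|v_k-\bar v|\le\hat H(v_k)$. Hence (4.1) implies

$$P|e_k|\le c\,\big(P\zeta_k^2+\hat H(v_k)\big).\tag{6.11}$$

*Step 1. For large $k$, $h_k\in\mathcal C_\tau$.* By (5.2) and $\|\zeta_k\|_2^2\le\|\zeta_k\|_\infty\|\zeta_k\|_1$, we have $B[\zeta_k]=o(\Lambda_k+\|\zeta_k\|_1)$. So (6.10) yields $\Lambda_k=o(\|\zeta_k\|_1)$. From (6.11) and (5.2),

$$\Theta(h_k,e_k)\le\Lambda_k+\int P|e_k|\,dm=o(\|\zeta_k\|_1).$$

By (G1) and (G2), $\|\xi_k\|_1\le c\int|e_k|\,dm=o(\|\zeta_k\|_1)$. Thus $\|z_{h_k}\|_1/\|\zeta_k\|_1\to1$, and the claim follows.

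*Step 2. Estimate of $\xi_k$.* The functions $e_k$ are uniformly bounded and tend to zero in $L^1(m)$. By (G1), $\|\xi_k\|_\infty\to0$. Apply (4.2) with $q=3/2$, $\beta=1$ and $\gamma=|e_k|$. With (6.11), this gives

$$\int P|\xi_k|^{3/2}dm+\int|\xi_k|^{3/2}d\mu\le c\int P|\xi_k|^{1/2}\zeta_k^2\,dm+c\,\|\xi_k\|_\infty^{1/2}\Lambda_k.$$

We use $|\xi|^{1/2}\zeta^2\le\varepsilon|\xi|^{3/2}+c_\varepsilon|\zeta|^3$ and absorb the first term. By (5.2), the left side is then $o(\rho_k^2)$.

For large $k$ we have $|\xi_k|\le1$, and so

$$|\zeta_k^2-z_{h_k}^2|\le2|\zeta_k||\xi_k|+\xi_k^2\le c\,\big(|\zeta_k|^3+|\xi_k|^{3/2}\big).$$

Integration against $P\,dm+d\mu$ shows that $B[\zeta_k]-B[z_{h_k}]$ and $\|\zeta_k\|_2^2-\|z_{h_k}\|_2^2$ are both $o(\rho_k^2)$. Now (6.9) and (6.10) give
$$\Lambda_k+\tfrac\delta2\|\zeta_k\|_2^2\le o(\rho_k^2).$$
This contradicts the definition of $\rho_k$. □

## 7. Applications

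### 7.1. Tracking without control cost

Let $d=d_0(x,t,y)-v$, with $d_{yy}$ locally Lipschitz in $y$, uniformly in $(x,t)$. Let $f=\frac12(y-y_d)^2$ and $F=\frac12(y-y_T)^2$ with bounded targets, and let $\mu_s=0$. Here $H_{vv}=0$ and $\hat H(v)=|\bar p||v-\bar v|$.

Let $\mathcal O$ be the union of all open sets on which $|\bar p|$ is bounded away from zero $m$-a.e. in $\{v_a<v_b\}$. Its complement $\mathcal D$ is the switching and singular set. Since the controls are bounded, (L)(i) holds with $\kappa=1$. Condition (L)(ii) reduces to

$$\bar p\,\bar d_{yy}\le1-\alpha\quad\text{near }\mathcal D.\tag{7.1}$$

This holds if $\bar p\,\bar d_{yy}\le0$ near $\mathcal D$. It also holds if $\bar p$ is continuous at the points of $\mathcal D$, since $\bar p$ then vanishes there. Nothing is required of $\bar p$ elsewhere. Under (7.1), positivity on the critical cone implies (QG) in every dimension.

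Here is an example with a Dirac multiplier and a singular arc. Take $A=-\Delta$, $\Sigma_o=\emptyset$, $\mu=0$, $y_o=0$ and $d=y^3-v$. Let $\bar p$ be the backward heat kernel with pole $(x_o,t_o)\in Q$, multiplied by a nonnegative function in $C_c^\infty(Q)$ which equals $1$ near the pole. Then
$$-\bar p_t-\Delta\bar p=\delta_{(x_o,t_o)}-y_d$$
defines a smooth target $y_d$. Put $v_b=1$, and let $v_a=0$ where $\bar p>0$ and $v_a=-1$ elsewhere. Impose $-1\le y\le|x-x_o|^2+|t-t_o|^2$ on $\overline Q$.

The pair $(0,0)$ satisfies (3.3) and (3.4) with $\bar\lambda=\delta_{(x_o,t_o)}$. Since $\bar H_{yy}=1$, Theorem 6.1 applies with $\mathcal D=\mathcal U=\overline Q$ and gives (QG) for every $N$. This does not follow from convexity of the Hamiltonian: $H_{yy}=1-6\bar py$ is unbounded below for every constant $y>0$.

### 7.2. Controls entering nonlinearly

Suppose that the unweighted condition $\hat H(v)\ge\alpha|v-\bar v|^2$ holds for $v\in[v_a,v_b]$. Then (L) is satisfied with $\mathcal D=\mathcal U=\emptyset$ in each of two cases.

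**(a)** $N$ is arbitrary, and $|d_v(\cdot,\bar y,v)|\ge c^{-1}$ on $[v_a,v_b]$ wherever $v_a<v_b$. Then $|v-\bar v|\le c|\hat d(v)|$, and (4.1) gives
$$P|v-\bar v|^2\le c\,\big(\hat H(v)+|v-\bar v|\big)|v-\bar v|\le c\,\hat H(v).$$
So $\kappa=1$ is possible.

**(b)** $N=1$ and there is no boundary control. Then $\kappa=0$ is allowed on $Q$, for any $d$ satisfying (A2).

We now recover [16, Theorem 6.1] for problem (P) under (A1)–(A3), when $N=1$, $\Sigma_o=\emptyset$ and $d$ is affine in $v$. In this case $h\mapsto z_h$ is continuous from $L^2(Q)$ to $C(\overline Q)$, and $\mathcal L''$ is continuous on $L^2(Q)$.

The regularity condition $(\mathrm R)_\tau$ of [16] provides a feasible direction $h_o$ which vanishes on $I_\tau$ and satisfies $\pm z_{h_o}\le-1$ on $\mathcal A_\pm$. Given an element of $\mathcal C$, set the directions in (6.2) to zero on $I_\tau$ and add vanishing multiples of $h_o$. This extends the coercivity assumed in [16] to $\mathcal C$, so (6.3) holds.

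Apply the same correction to $L^2$-normalized feasible directions supported on shrinking subsets of $\{v_a<v_b\}\setminus I_\tau$. Their states tend to zero uniformly by (G1). It follows that $\bar H_{vv}\ge\delta$ a.e. on that set, where $\delta$ is the coercivity constant. Since $H_{vv}=f_{vv}$, case (b) applies once $V_{ad}$ is intersected with a small $L^\infty$-ball around $\bar v$. Theorem 6.1 then gives the conclusion of [16].

### 7.3. The weight cannot be lowered

Let $\Omega$ be a ball, $A=-\Delta$ with the Neumann condition, $T=2$ and $y_o=0$. There is no state constraint. We consider two cases:

- distributed control: $X=\Omega\times(1,2)$, $\Sigma_o=\emptyset$, $x_o\in\Omega$ and $l=2$;
- boundary control: $X=\Sigma_o=\Gamma\times(1,2)$, $x_o\in\Gamma$ and $l=1$.

Assume $0\le\kappa<1-l/N$. Take $\mu=\mu_s=\delta_{(x_o,2)}$ and $F=y+y^2$. Let $p$ be the backward Neumann heat kernel with pole $(x_o,2)$, and put $a_o=(1+p)^{\kappa-1}$. Define

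$$d=-v,\quad f=v^2-pv\quad\text{on }\Omega\times(0,1),\qquad\qquad d=-(a_o+y)v^2,\quad f=v^2\quad\text{on }X.$$

On these two sets let $|v|\le1$, and elsewhere let $d=f=v_a=v_b=0$. Since $p$ is bounded for $t<1$, assumptions (A1)–(A3) hold at $(\bar y,\bar v)=(0,0)$, and $\bar p=p$.

The Hamiltonian equals $v^2$ on $\Omega\times(0,1)$ and $v^2(1+pa_o+py)$ on $X$. As $1+pa_o\ge(1+p)^\kappa$, condition (L) holds with $\mathcal D=\mathcal U=\emptyset$ and with the exponent $\kappa$ on $X$. Moreover, for all directions,
$$\mathcal L''[z,h]\ge2z(x_o,2)^2+2\int h^2dm.$$

For $0<s\le\varepsilon\le1$ put $K=(4/s)^{1/(1-\kappa)}$ and $E=X\cap\{p\ge K\}$. Choose $v=-s$ on $\Omega\times(0,1)$, $v=\varepsilon$ on $E$, and $v=0$ elsewhere. Then $y(\cdot,1)=-s$, and on $E$ we have $a_o\le s/4$ and $sp\ge4$.

For $t>1$, the function $y+s$ solves a linear equation with a bounded coefficient and the source $\varepsilon^21_E(a_o-s)$, which lies in $[-s,0]$. The maximum principle gives $-cs\le y\le-s$. Consequently $H\le-\varepsilon^2sp/2$ on $E$.

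The standard lower bound $p\ge c^{-1}(2-t)^{-N/2}$ for $|x-x_o|^2\le2-t$ yields $\int_Ep\,dm\ge c^{-1}K^{-l/N}$ for small $s$. By (5.4),

$$J(y,v)-J(0,0)\le c\,s^2-c^{-1}\varepsilon^2s^{\,1+l/(N(1-\kappa))}.$$

The last exponent is less than $2$, so the right side is negative for small $s$. Since $\varepsilon$ is arbitrary, $(0,0)$ is not locally optimal, even with respect to the $L^\infty$-norm of the controls.

Hence the thresholds $1-2/N$ and $1-1/N$ in (6.1) cannot be lowered when they are positive. With $\kappa=0$, the example also shows that hypothesis (A6) cannot simply be deleted from [16, Theorem 6.1]. The example uses a point observation. It does not decide the endpoint values of $\kappa$, nor whether a smaller weight suffices when $\mu_s=0$.

## References

[1] Aronna, M. S., Bonnans, J. F., Kröner, A.: State constrained control-affine parabolic problems II: Second order sufficient optimality conditions. arXiv:1909.05056.

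[2] Bayen, T., Silva, F. J.: Second order analysis for strong solutions in the optimal control of parabolic equations. SIAM J. Control Optim. 54 (2016), 819–844.

[3] Casas, E.: Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations. SIAM J. Control Optim. 35 (1997), 1297–1327.

[4] Casas, E.: Second order analysis for bang-bang control problems of PDEs. SIAM J. Control Optim. 50 (2012), 2355–2372.

[5] Casas, E., Chrysafinos, K., Mateos, M.: Optimal control of a class of reaction-diffusion systems with pointwise state constraints. arXiv:2610.08114.

[6] Casas, E., de los Reyes, J. C., Tröltzsch, F.: Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints. SIAM J. Optim. 19 (2008), 616–643.

[7] Casas, E., Mateos, M.: Critical cones for sufficient second order conditions in PDE constrained optimization. SIAM J. Optim. 30 (2020), 585–603.

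[8] Casas, E., Mateos, M., Rösch, A.: New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621.

[9] Casas, E., Tröltzsch, F.: Second-order and stability analysis for state-constrained elliptic optimal control problems with sparse controls. SIAM J. Control Optim. 52 (2014), 1010–1033.

[10] Daners, D.: Heat kernel estimates for operators with boundary conditions. Math. Nachr. 217 (2000), 13–41.

[11] Daners, D.: Inverse positivity for general Robin problems on Lipschitz domains. Arch. Math. 92 (2009), 57–69.

[12] Disser, K., ter Elst, A. F. M., Rehberg, J.: Hölder estimates for parabolic operators on domains with rough boundary. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 17 (2017), 65–79.

[13] Krumbiegel, K., Rehberg, J.: Second order sufficient optimality conditions for parabolic optimal control problems with pointwise state constraints. SIAM J. Control Optim. 51 (2013), 304–331.

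[14] Ladyženskaya, O. A., Solonnikov, V. A., Ural'ceva, N. N.: Linear and Quasilinear Equations of Parabolic Type. Amer. Math. Soc., Providence, 1968.

[15] Moser, J.: A Harnack inequality for parabolic differential equations. Comm. Pure Appl. Math. 17 (1964), 101–134.

[16] Raymond, J.-P., Tröltzsch, F.: Second order sufficient optimality conditions for nonlinear parabolic control problems with state constraints. Discrete Contin. Dynam. Systems 6 (2000), 431–450.
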